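# COMPOSABLE RANDOM ELEMENTS, HIDDEN TIME AND MARKOV COUPLINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composable random elements (CRE), introduced by Niemiro (2024), describe causal feedback without a time variable. We ask when time can be put back, that is, when the components can be recoded as trajectories so that each responds only to the strict past of the others. For CREs on standard Borel spaces with square integrable densities we give a complete answer. Pass a value repeatedly from one causal mechanism to the next. Then time can be put back if and only if the resulting chain has Markov couplings with arbitrarily fast exponential rates. Equivalently, the initial value is eventually forgotten whatever fixed number of copies is made at each step. The same CREs are exactly the limits of arbitrarily recoded dynamic Bayesian networks. Sufficiency of these criteria needs no square integrability. For monotone square integrable mechanisms, on totally ordered spaces or on spaces with a least element of positive mass, the criterion reduces to normalisation around all closed walks. Without monotonicity this reduction fails already for three states.

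2020 *Mathematics Subject Classification*: Primary 62H22; Secondary 60G07, 60J05, 47A15.

*Key words and phrases*: causality, feedback, conditioning-by-intervention, filtrations, Markov coupling, reconstruction on trees.

## 1. Introduction

**Background.** A composable random element [10] consists of conditional-by-intervention densities, one for each node of a possibly cyclic graph, whose product over any set of nodes integrates to one. Dynamic and continuous time Bayesian networks (DBN, CTBN) with independent initial states are examples. In these examples a node carries a whole trajectory, and the normalisation holds because causes precede effects. The definition keeps the normalisation and discards time. This raises the converse question of which CREs are processes in disguise. To our knowledge it has not been studied.

Existing work on cyclic models addresses different questions. For finite structural equation models, normalisation of the product means that there is one solution on average [6]. Causally ordered process functions have a recursive characterisation [5, Theorem 2], in which every node is a single event. In our problem a node may have to be spread over a continuum of times, and no decomposition of its state space is given.

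The closest results come from two other areas. The first is reconstruction on trees [8, 9]. A channel on a *finite* alphabet forgets the root on every regular tree exactly when repeated merging of states with identical rows leaves a single state. This criterion does not extend to general spaces. The CTBN in Example 2.5 has no states to merge, and yet it forgets the root on every regular tree.

The second is operator theory. A compact quasinilpotent operator is of Volterra type with respect to a chain of invariant subspaces [1, 12], and a positive one has invariant ideals [11]. Related ideas were used to construct filtrations on abstract Wiener space [15]. We need chains of invariant *σ-fields*, with no linear or Gaussian structure on the state spaces. Quasinilpotence does not suffice for this.

**Outline and the contribution of this paper.** In Section 2 we define a *clock* of a CRE and show that a square integrable CRE with a clock is a process whose likelihood factorises at every time.

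Section 3 contains the main result, Theorem 3.2. It gives four conditions, each of which implies that a clock exists. For square integrable CREs all four are also necessary. One of them extends the finite-alphabet theorem of [8, 9] to general spaces, with continuous time in place of merging. Another is a converse to the estimate $C^n/n!$ familiar from Picard iteration: if perturbations die out superexponentially as they pass through the mechanisms, then there is a time variable.

In Section 4 we consider the normalisation condition of [10] on unrolled closed walks. For square integrable CREs it is necessary for a clock but not sufficient. Theorem 4.3 shows that it is sufficient for a class of monotone models.

## 2. Composable random elements and clocks

**Definitions.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed graph without self-loops. Each node has a standard Borel space $\mathcal X_v$ with a reference probability $\mu_v$. (A σ-finite reference measure can be replaced by any equivalent probability.) Put $\mathcal X=\prod_v\mathcal X_v$ and $\mu=\bigotimes_v\mu_v$.

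A *mechanism* at $v$ is a measurable function $p_v(x_v\,\|\,x_{-v})\ge0$ which integrates to 1 with respect to $\mu_v$ and depends on $x_{-v}$ only through the parents of $v$. The mechanisms define a CRE [10, Assumptions 2.1 and 2.4] if

$$\int\prod_{v\in\mathcal A}p_v(x_v\,\|\,x_{-v})\,\mu_{\mathcal A}(\mathrm dx_{\mathcal A})=1\quad\text{for all }\mathcal A\subseteq\mathcal V\text{ and }x_{\mathcal V\setminus\mathcal A}.\tag{2.1}$$

We call the CRE *square integrable* if every $p_v$ belongs to $L^2(\mu)$.

Sub-σ-fields are understood to contain all null sets, and identities involving conditional expectations hold almost everywhere. Given a filtration $(\mathcal F_v^t)$ on $\mathcal X_v$, let $E_v^t$ be conditional expectation given $\mathcal F_v^t$ under $\mu_v$, acting on the variable $x_v$. The operator $E_v^{t-}$ corresponds to $\mathcal F_v^{t-}=\bigvee_{s<t}\mathcal F_v^s$. We write

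$$E_{\mathcal A}^t=\prod_{v\in\mathcal A}E_v^t,\qquad E_{-v}^t=E^t_{\mathcal V\setminus\{v\}},\qquad p_v^t=E_v^tp_v .$$

**2.2. Definition.** A *clock* is a family of right-continuous filtrations $(\mathcal F_v^t)_{0\le t\le1}$, $v\in\mathcal V$, with $\mathcal F_v^0$ trivial and $\mathcal F_v^1$ the full σ-field, such that

$$E_{-v}^{t-}p_v^t=p_v^t\qquad(v\in\mathcal V,\ 0<t\le1).\tag{2.3}$$

The clock is *discrete* if the filtrations are constant on the intervals $[t_{j-1},t_j)$ of a partition $0=t_0<\dots<t_m=1$.

Thus the behaviour of $v$ up to time $t$ is affected only by what is imposed on the other nodes strictly before $t$.

**Clocks and stochastic processes.** A clock turns each component into a trajectory. Take an $L^1$-dense sequence of functions $f_i:\mathcal X_v\to[0,1]$ and càdlàg versions of the martingales $E_v^tf_i$. The process $X_v(t)=(E_v^tf_i)_{i\ge1}$ generates $(\mathcal F_v^t)$, and its path determines $x_v$ outside a null set.

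For a discrete clock we obtain a DBN, with general state spaces and transition densities $p_v^{t_j}/p_v^{t_{j-1}}$. Integrating out one time step after another gives

$$E_{\mathcal A}^t\prod_{v\in\mathcal A}p_v=\prod_{v\in\mathcal A}p_v^t .\tag{2.4}$$

Indeed, when $E_v^{t_{j-1}}$ is applied to $\prod_wp_w^{t_j}$, the factors with $w\ne v$ can be taken outside by (2.3).

**2.5. Example.** Consider a finite-state CTBN on the time interval $[1/2,1]$, with bounded intensities and independent initial states. Let $\mu_v$ be the law of a chain with uniform initial state and unit jump rates. The natural filtrations, taken to be trivial before time $1/2$, form a clock, because $p_v^t$ is the likelihood factor of [10, Section 3] stopped at $t$. The CRE is square integrable, since $p_v\le C^{1+N_v}$ and the number of jumps $N_v$ is Poisson under $\mu_v$.

A discrete clock need not exist, however the trajectories are recoded. Let each of two nodes jump at most once, at rate 1 before the other has jumped and at rate 2 afterwards. Take the (censored) jump time as the state, with its law under rate 1 as reference. The interventional law of either node determines the value imposed on the other. Hence if $\mathcal F_1^{t_j}$ is full then so is $\mathcal F_2^{t_{j-1}}$, and vice versa. Descending to $t_0$ gives a contradiction. △

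**2.6. Example.** Let $\mathcal X_1=\mathcal X_2=\{-1,0,1\}$ with the uniform measure. Put $h(y)=3y^2-2$ and

$$p_1(y\,\|\,x)=p_2(y\,\|\,x)=1+\theta\,x\,h(y),\qquad 0<\theta<1/2 .$$

The functions $y$, $h(y)$ and $yh(y)$ have mean zero, so (2.1) holds. On finite spaces every clock is discrete, and the argument of Example 2.5 excludes a discrete clock. This CRE therefore has no clock. △

**Discretisation of time.** The next lemma approximates any clock by a discrete one.

**2.7. Lemma.** *Consider a square integrable CRE with a clock. For a partition $0=t_0<\dots<t_m=1$ put*

$$q_v=1+\sum_{j=1}^mE_{-v}^{t_{j-1}}\big(p_v^{t_j}-p_v^{t_{j-1}}\big).$$

*Then $E_v^0q_v=1$, the function $E_v^{t_j}q_v$ is fixed by $E_{-v}^{t_{j-1}}$, and $\|q_v-p_v\|_2\to0$ as the mesh tends to zero. Moreover, there are mechanisms $r_v$ with the discrete clock $(\mathcal F_v^{t_j})$ such that $\|r_v-p_v\|_1\le\|q_v-p_v\|_1$.*

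*Proof.* The first two claims follow from the definition of $q_v$. The commuting right-continuous families of projections $(E_{-v}^s)$ and $(E_v^t)$ have a joint spectral resolution on $[0,1]^2$. It assigns to $f\in L^2(\mu)$ the measure $\rho_f$ with

$$\rho_f([0,s]\times[0,t])=\|E_{-v}^sE_v^tf\|_2^2 .$$

Let $\rho=\rho_{p_v-1}$. By (2.3) and $p_v^0=1$, we have $\rho([t,1]\times[0,t])=0$ for every $t$. So $\rho$ vanishes on $\{s>t\}$ and on each point of the diagonal.

Let $J$ be the countable set consisting of 0 and the discontinuities of $t\mapsto E_v^t$, and let $D=\{(t,t):t\notin J\}$. If $f=f_1(x_{-v})f_2(x_v)$, then $\rho_f$ is a product measure whose second factor has no atoms outside $J$, so $\rho_f(D)=0$. Such functions span a dense subspace, so the spectral projection of $D$ is zero. Consequently $\rho\{s\ge t\}=0$. For a partition of mesh $\eta$,

$$\|p_v-q_v\|_2^2=\sum_j\rho\big((t_{j-1},1]\times(t_{j-1},t_j]\big)\le\rho\{s>t-\eta\}\to0\qquad(\eta\searrow0).$$

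It remains to restore positivity. Write $q^j=E_v^{t_j}q_v$ and define

$$r^0=1,\qquad r^j=r^{j-1}\,\frac{(q^j)^+}{E_v^{t_{j-1}}(q^j)^+}\qquad(0/0=0).$$

The denominator is at least $(q^{j-1})^+$. Induction gives $0\le r^j\le(q^j)^+$, $E_v^{t_{j-1}}r^j=r^{j-1}$ and $E_{-v}^{t_{j-1}}r^j=r^j$. Thus $r_v=r^m$, modified on a null set, is a mechanism with the required clock. Finally, $\|q_v^+-r_v\|_1=\int q_v^+\,\mathrm d\mu-1=\|q_v^-\|_1$, and so

$$\|r_v-p_v\|_1\le\|q_v^-\|_1+\|q_v^+-p_v\|_1=\|q_v-p_v\|_1 .\qquad∎$$

Definition 2.2 concerns single nodes. It follows from the next result that the joint interventional laws are non-anticipating too.

**2.8. Proposition.** *A square integrable CRE with a clock satisfies (2.4) for all $\mathcal A$ and $t$.*

*Proof.* Apply Lemma 2.7 to partitions containing $t$. Along a subsequence, $r_v\to p_v$ and $E_v^tr_v\to p_v^t$ almost everywhere. The $r_v$ satisfy (2.4) at times $t$ and 0, so Fatou's lemma gives

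$$E_{\mathcal A}^t\prod_{v\in\mathcal A}p_v\le\prod_{v\in\mathcal A}p_v^t,\qquad\int\prod_{v\in\mathcal A}p_v^t\,\mathrm d\mu\le1 .$$

By (2.1) the left side of the first inequality has integral 1. Hence equality holds. ∎

## 3. Existence of a clock

**The relay.** Consider the following experiment, which can be described without a clock. We impose a value $x$ on its node and random values on all other nodes. We then run the mechanism of a randomly chosen node, and use its output as the next value to be imposed.

Formally, let $\mathcal Y$ be the disjoint union of the spaces $\mathcal X_v$, with the probability $\nu=|\mathcal V|^{-1}\sum_v\mu_v$. The *type* of $x\in\mathcal X_v$ is $v$. Let $\Pi$ denote conditional expectation given the type, acting on $L^2(\nu)$. For $\xi\in\mathcal X$ and $x\in\mathcal X_v$, let $\xi[x]$ be $\xi$ with coordinate $v$ replaced by $x$. Put

$$k(\xi,x,y)=p_w\big(y\,\|\,\xi[x]_{-w}\big)\quad(y\in\mathcal X_w),\qquad K_\xi(x,\mathrm dy)=k(\xi,x,y)\,\nu(\mathrm dy).\tag{3.1}$$

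Under $K_\xi(x,\cdot)$ the type is uniform. The *relay* is the chain with $Y_0\sim\nu$ and $Y_n\sim K_{\xi_n}(Y_{n-1},\cdot)$, where each $\xi_n$ is a fresh sample from $\mu$. Its transition operator $\bar K$ has density $\bar k(x,y)=\int k(\xi,x,y)\,\mu(\mathrm d\xi)$.

A *coupled relay* is a Markov chain $(Y_n,Y_n')$ of pairs of equal type, with the following properties:

- $Y_0\sim\nu$, and $Y_0'$ is conditionally independent of $Y_0$ given the type;
- given the current pair $(x,x')$ and a fresh $\xi\sim\mu$, the next pair is drawn from a coupling of $K_\xi(x,\cdot)$ and $K_\xi(x',\cdot)$ which depends measurably on $(\xi,x,x')$.

The *$b$-fold relay* runs on the rooted tree in which every vertex has $b$ children. The root has value $Y\sim\nu$. Each other vertex receives its own $\xi\sim\mu$ and draws its value from $K_\xi(x,\cdot)$, where $x$ is the value of its parent. These draws are conditionally independent. The *label* of a vertex consists of its type and, except at the root, its $\xi$. Let $O_n$ consist of the labels in generations $0,\dots,n$ and the values in generation $n$. We say that the $b$-fold relay *forgets its root* if

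$$\mathbb E[f(Y)\,|\,O_n]\to\Pi f(Y)\quad\text{in }L^2\text{ for every bounded }f .$$

Finally, an *admissible metric* $d$ is a choice, on each $\mathcal X_v$, of a separable metric bounded by 1 whose Borel sets are the measurable sets.

**3.2. Theorem.** *Consider the following conditions on a CRE on standard Borel spaces.*

(a) *It has a clock.*

(b) *For every $\varepsilon>0$ there are mechanisms $r_v$ on the same spaces which have a discrete clock and satisfy $\|r_v-p_v\|_1\le\varepsilon$ for all $v$.*

(c) *For every $\varepsilon>0$ there is a coupled relay with $\mathbb P(Y_n\ne Y_n')=O(\varepsilon^n)$.*

(d) *There is an admissible metric $d$ such that for every $\varepsilon>0$ some coupled relay satisfies $\mathbb E\,d(Y_n,Y_n')=O(\varepsilon^n)$.*

(e) *For every $b\ge1$ the $b$-fold relay forgets its root.*

*Each of* (b)–(e) *implies* (a). *If the CRE is square integrable, then all five conditions are equivalent.*

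In (b), the clocks for different $\varepsilon$ need not be related in any way. We prove the theorem after two auxiliary results.

**From a clock to a coupling.** We couple so that the time of the first disagreement never moves backwards, and show that it quickly leaves any short interval.

**3.3. Proposition.** *A square integrable CRE with a clock satisfies* (c).

*Proof.* Let $\mathcal F^t$ be the σ-field on $\mathcal Y$ which contains the type and restricts to $\mathcal F_v^t$ on $\mathcal X_v$. The function $W(y)=\|\bar k(\cdot,y)\|_2$ belongs to $L^2(\nu)$. Choose $M$, and then $\delta>0$, so that

$$M\delta+\int_{W>M}W^2\,\mathrm d\nu\le(\varepsilon/2)^2 .$$

Take a partition for which $\|p_v-q_v\|_2\le\delta$ for all $v$ in Lemma 2.7.

Choose Borel statistics $\sigma_0,\dots,\sigma_m$ on $\mathcal Y$ such that $\sigma_j$ generates $\mathcal F^{t_j}$ and determines $\sigma_{j-1}$, with $\sigma_0$ the type and $\sigma_m$ the identity. Let $k_j$ be the conditional expectation of $k$ given $\mathcal F^{t_j}$ in the variable $y$. By (2.3) we may take $k_j$ to depend on $x$ only through $\sigma_j(x)$. Define $\tilde k_j$ in the same way from the $q_v$. For $j\ge1$ it depends on $x$ only through $\sigma_{j-1}(x)$, and $\|k_j-\tilde k_j\|_2\le\delta$. Hence

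$$\Delta_j(\xi,x)=\int|k_j-\tilde k_j|(\xi,x,y)\,\nu(\mathrm dy)\quad\text{satisfies}\quad\|\Delta_j\|_2\le\delta .$$

The *level* of a pair $x\ne x'$ of equal type is the least $j$ with $\sigma_j(x)\ne\sigma_j(x')$. For a pair of level $j$, the statistic $\sigma_{j-1}$ has the same law under $K_\xi(x,\cdot)$ and $K_\xi(x',\cdot)$. Draw a common value of $\sigma_{j-1}$, couple the two conditional laws of $\sigma_j$ maximally, and complete both samples from their conditional laws. The level cannot decrease, and it remains $j$ with probability

$$\tfrac12\int|k_j(\xi,x,y)-k_j(\xi,x',y)|\,\nu(\mathrm dy)\le\tfrac12\big(\Delta_j(\xi,x)+\Delta_j(\xi,x')\big).$$

Equal values move together. We start with $Y_0$ and $Y_0'$ conditionally independent and identically distributed given the type. The construction is valid when $(\xi,x)$ and $(\xi,x')$ avoid a fixed null set. Both marginal chains have densities, so that set is almost surely never visited, and on it we use any coupling with equal types.

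Let $L_n$ be the level at step $n$, and let $h_n^j$ be the $\nu$-density of the measure

$$B\mapsto\mathbb P(L_n=j,\,Y_n\in B)+\mathbb P(L_n=j,\,Y_n'\in B).$$

Then $h_0^j\le2$. Write $h_{n+1}^j=\sum_{i\le j}g_{ij}$, where $g_{ij}$ is the contribution of the event $L_n=i$. The coupling has the prescribed marginals, so

$$0\le g_{ij}(y)\le\int h_n^i(x)\,\bar k(x,y)\,\nu(\mathrm dx)\le\|h_n^i\|_2\,W(y).$$

For $i=j$ we also have $\int g_{jj}\,\mathrm d\nu\le\iint h_n^j\Delta_j\,\mathrm d\mu\,\mathrm d\nu\le\delta\|h_n^j\|_2$. Splitting $\int g_{jj}^2\,\mathrm d\nu$ according to whether $W\le M$ gives $\|g_{jj}\|_2\le(\varepsilon/2)\|h_n^j\|_2$. Therefore

$$\|h_{n+1}^j\|_2\le\frac\varepsilon2\,\|h_n^j\|_2+\|W\|_2\sum_{i<j}\|h_n^i\|_2 .$$

The matrix of this recursion is triangular with spectral radius $\varepsilon/2$. Thus $\mathbb P(Y_n\ne Y_n')\le\sum_j\|h_n^j\|_2=O(\varepsilon^n)$. ∎

**Construction of a clock.** For a measurable $\phi:\mathcal X\to[-1,1]$ put

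$$K^\phi f(x)=\iint\phi(\xi)\,k(\xi,x,y)f(y)\,\nu(\mathrm dy)\,\mu(\mathrm d\xi).$$

If $|f_n|\le1$ and $f_n\to f$ weakly in $L^2(\nu)$, then $K^\phi f_n\to K^\phi f$ *in norm*. Indeed, for each $x$ we integrate $f_n$ against a fixed function in $L^1(\nu)$, so the convergence is pointwise and bounded.

A *smoother* is a self-adjoint operator $T$ on $L^2(\nu)$ which preserves nonnegative functions and satisfies $\Pi\le T\le I$. Inequalities between operators refer to quadratic forms. A smoother fixes the range of $\Pi$. In particular $T1=1$, so $|f|\le1$ implies $|Tf|\le1$.

The next lemma adapts the weak limit argument of [1, 2]. Its limit operators are Markov operators, so their fixed spaces come from σ-fields.

**3.4. Lemma.** *Suppose that for each $b\ge1$ there are smoothers $T_0^b\ge T_1^b\ge\cdots$ such that $T_n^b\to\Pi$ strongly as $n\to\infty$, and*

$$\langle(I-T_{n+1}^b)g,g\rangle\le1/b\quad\text{whenever }g=K^\phi T_n^bf,\ |f|\le1,\ |\phi|\le1,\ n\ge0.\tag{3.5}$$

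*If also $T_0^b\to I$ strongly as $b\to\infty$, then the CRE has a clock.*

*Proof.* We may assume $\Pi\ne I$. Choose an orthonormal basis $(e_i)$ of $\ker\Pi$ and weights $a_i>0$ with sum 1, and put

$$\tau(T)=\sum_ia_i\langle Te_i,e_i\rangle .$$

This quantity will serve as time. We have $\tau(\Pi)=0$ and $\tau(I)=1$, and $\tau$ is continuous under weak convergence of smoothers.

If $\tau(T_{n+1}^b)<t\le\tau(T_n^b)$, let $S_t^b$ be the convex combination of these two operators with $\tau(S_t^b)=t$. Put $S_0^b=\Pi$, and $S_t^b=T_0^b$ for $t>\tau(T_0^b)$. This family increases with $t$. For $s\le t$ we have $0\le S_t^b-S_s^b\le I$, and hence

$$\|(S_t^b-S_s^b)e_i\|^2\le\langle(S_t^b-S_s^b)e_i,e_i\rangle\le(t-s)/a_i .\tag{3.6}$$

By a diagonal argument and (3.6), along a subsequence $S_t^b$ converges weakly to a smoother $S_t$ for every $t$. The limit family is increasing and satisfies $\tau(S_t)=t$. It therefore satisfies (3.6) and is strongly continuous, with $S_0=\Pi$ and $S_1=I$.

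We claim that

$$S_tK^\phi S_tf=K^\phi S_tf\qquad(t>0,\ |f|\le1,\ |\phi|\le1).\tag{3.7}$$

The function $g_b=K^\phi S_t^bf$ is a convex combination of $K^\phi T_n^bf$ and $K^\phi T_{n+1}^bf$ for some $n$, and

$$I-S_t^b\le I-T_{n+1}^b\le I-T_{n+2}^b .$$

By (3.5) and convexity of the quadratic form,

$$\|(I-S_t^b)g_b\|^2\le\langle(I-S_t^b)g_b,g_b\rangle\le1/b .$$

Along the subsequence $g_b\to K^\phi S_tf$ in norm, so $(I-S_t^b)g_b\to(I-S_t)K^\phi S_tf$ weakly. This proves (3.7).

If $S_tf=f$, then $S_t|f|\ge|f|$ and the two sides have the same integral, so $S_t|f|=|f|$. The fixed space of $S_t$ is thus a closed sublattice containing the constants. Hence it equals $L^2(\mathcal F^t)$ for a σ-field $\mathcal F^t$. These σ-fields increase, because $S_s\le S_t\le I$ for $s\le t$. They are right-continuous, because $S_t$ is continuous. The σ-field $\mathcal F^0$ is generated by the type, and $\mathcal F^1$ is full.

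Let $f$ be bounded and $\mathcal F^t$-measurable, with $t>0$. Then

$$K^\phi f=K^\phi S_tf=\lim_{s\nearrow t}K^\phi S_sf ,$$

which is $\mathcal F^{t-}$-measurable by (3.7).

Let $\mathcal F_v^t$ be the restriction of $\mathcal F^t$ to $\mathcal X_v$. Fix $w\ne v$ and a bounded function $f$ on $\mathcal X_v$. Apply the last conclusion to $E_v^tf$, extended by zero, and to $\phi$ depending only on the coordinates in $\mathcal R=\mathcal V\setminus\{v,w\}$. We find that

$$x_w\mapsto\iint\phi(x_{\mathcal R})f(x_v)\,p_v^t(x_v\,\|\,x_w,x_{\mathcal R})\,\mathrm d\mu_v\,\mathrm d\mu_{\mathcal R}$$

is $\mathcal F_w^{t-}$-measurable. As $f$ and $\phi$ are arbitrary, $E_w^{t-}p_v^t=p_v^t$. This holds for every $w\ne v$, which gives (2.3). ∎

*Proof of Theorem 3.2.* Under square integrability, (a) implies (b) by Lemma 2.7 and (c) by Proposition 3.3. Clearly (c) implies (d). The remaining implications use no integrability.

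(b) ⇒ (a). Choose $r_v$ with $\|r_v-p_v\|_1\le1/(2b)$. Let $\mathcal H^0\subseteq\dots\subseteq\mathcal H^m$ be the σ-fields on $\mathcal Y$ given by their discrete clock. Let $T_n^b$ be conditional expectation given $\mathcal H^{\max(m-n,0)}$, and define $K_r^\phi$ from the $r_v$. The function $g'=K_r^\phi T_n^bf$ is fixed by $T_{n+1}^b$. Hence, for $g$ as in (3.5),

$$\langle(I-T_{n+1}^b)g,g\rangle\le\|g-g'\|_2^2\le2\|g-g'\|_1\le2\max_v\|p_v-r_v\|_1\le1/b ,$$

and Lemma 3.4 applies.

(e) ⇒ (a). In the $b$-fold relay put

$$T_n^bf(Y)=\mathbb E\big[\,\mathbb E[f(Y)\,|\,O_n]\,\big|\,Y\big].$$

These are smoothers with $\langle T_n^bf,f\rangle=\mathbb E\big(\mathbb E[f(Y)\,|\,O_n]^2\big)$. They decrease, because $Y,O_n,O_{n+1}$ is a Markov chain. Moreover $T_0^b=I$, and (e) is equivalent to $T_n^b\to\Pi$ strongly for each $b$.

To verify (3.5), write $\mathbb E[f(Y)\,|\,O_n]=\psi(O_n)$ with $|\psi|\le1$. Let $\xi^{(i)}$ be the sample attached to the $i$th child of the root, and let $O_n^{(i)}$ be the observation $O_n$ for the subtree of that child. The average

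$$\frac1b\sum_{i=1}^b\phi(\xi^{(i)})\,\psi(O_n^{(i)})$$

is a function of $O_{n+1}$. Given $Y$, its terms are independent, bounded by 1, and have mean $g(Y)=K^\phi T_n^bf(Y)$. So it estimates $g(Y)$ with mean square error at most $1/b$. The left side of (3.5) is the smallest mean square error of any estimator of $g(Y)$ based on $O_{n+1}$. Thus Lemma 3.4 applies.

(c) ⇒ (e). We count disagreements, as in [3]. Run a coupled relay along all edges of the tree. This gives observations $O_n$ and $O_n'$ with the same labels, and $O_n'$ is independent of the first root value $Y$ given its type. If $|f|\le1$ and $\Pi f=0$, then with $\psi$ as above,

$$\langle T_n^bf,f\rangle=\mathbb E\,f(Y)\big(\psi(O_n)-\psi(O_n')\big)\le2\,\mathbb P(O_n\ne O_n').\tag{3.8}$$

The last probability is at most $b^n\,\mathbb P(Y_n\ne Y_n')$. It tends to zero if we take $\varepsilon<1/b$.

(d) ⇒ (a). We repeat the last two arguments with noisy observations. Choose a dense sequence $(z_{v,i})$ in each $\mathcal X_v$ and put $u_i(y)=d(y,z_{v,i})$ for $y\in\mathcal X_v$. At every vertex of the tree, with value $y$ say, toss $b$ independent coins with success probability $u_i(y)$ for each $i\le b$. Now let $O_n$ consist of all labels in the tree and all coins in generations $\ge n$. Define $T_n^b$ by the same formula as before.

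These smoothers decrease, since $O_{n+1}$ is a function of $O_n$. The proof of (3.5) is unchanged. As $b\to\infty$, the type and the coins at the root determine all $u_i(Y)$ by the law of large numbers, and hence determine $Y$. Martingale convergence gives $T_0^b\to I$ strongly.

Finally, run a coupled relay on the tree and couple corresponding coins maximally. Each $u_i$ is 1-Lipschitz, so

$$\mathbb P(O_n\ne O_n')\le\sum_{l\ge n}b^{l+2}\,\mathbb E\,d(Y_l,Y_l').$$

This tends to zero if $\varepsilon<1/b$. By (3.8), $T_n^b\to\Pi$ strongly, and Lemma 3.4 completes the proof. ∎

**The role of the assumptions.** No single value of $b$ suffices in (e). In Example 2.6 a maximal coupling fails at each step with probability at most $4\theta/3$, so the root is forgotten whenever $b<3/(4\theta)$.

The Markov property of the coupling is also essential. In the same example the relay is independent of its initial value after two steps, so a coupling which looks ahead can meet at step 2. Gaps between Markov and general couplings are studied in [4].

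The next example shows that square integrability cannot be weakened to any lower power.

**3.9. Example.** Let $\mathcal X_1=\mathcal X_2=\{1,2,\dots,\infty\}$, with $\mu_v(i)=2^{-i-1}$ and $\mu_v(\infty)=1/2$. Each node outputs the value of the other plus 1. The only consistent pair is $(\infty,\infty)$, so (2.1) holds. The densities belong to $L^\alpha(\mu)$ for every $\alpha<2$.

Let $\mathcal F_v^t$ be generated by $\min(x_v,j)$ for $1-1/j\le t<1-1/(j+1)$, and let it be full at $t=1$. This is a clock, since $\min(x+1,j)=\min(x,j-1)+1$.

In the 3-fold relay, the lines of descent with alternating types form a branching process with mean offspring $3/2$. They can be read from the labels and carry the value $Y+n$ in generation $n$. So the root is not forgotten, and both (c) and (e) fail. △

## 4. Normalisation around loops

One may hope to detect a clock by normalisation alone, in the spirit of (2.1). Take a closed walk $v_0\to v_1\to\dots\to v_n=v_0$ in $\mathcal G$, with repetitions allowed. Unroll it into a ring of $n$ separate copies of nodes, and fix their remaining inputs by interventions $\xi_1,\dots,\xi_n$. Condition (2.1) for this ring reads

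$$\int\prod_{i=1}^nk(\xi_i,y_{i-1},y_i)\,\prod_{i=1}^n\mu_{v_i}(\mathrm dy_i)=1,\qquad y_0=y_n .\tag{4.1}$$

We call a CRE *loop-normalised* if (4.1) holds for every closed walk and almost all $(\xi_1,\dots,\xi_n)$.

We use two facts from [13]. A product of $n\ge2$ Hilbert–Schmidt integral operators is of trace class, and its trace is the cyclic integral of the kernels. By Lidskii's theorem, this trace is the sum of the eigenvalues counted with algebraic multiplicity.

**4.2. Proposition.** *A square integrable CRE with a clock is loop-normalised. The converse fails for a strictly positive CRE with two three-valued nodes.*

*Proof.* For almost all $\xi_i$, the left side of (4.1) is the trace of a product of Hilbert–Schmidt operators. Replace $p_v$ by $q_v$ from Lemma 2.7. Each factor then fixes the constants and maps functions measurable at time $t_j$ to functions measurable at time $t_{j-1}$. So the product fixes the constants, and one of its powers maps everything to constants. Its trace is therefore 1.

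Along a subsequence of partitions, the factors converge in Hilbert–Schmidt norm for almost all $\xi_i$. This gives (4.1).

In Example 2.6 every factor is the operator $f\mapsto\int f+\theta x\int hf$. Its square is the projection onto the constants. So (4.1) holds, although there is no clock. ∎

**Monotone mechanisms.** Suppose that each $\mathcal X_v$ is a Borel subset of $\mathbb R^{\mathbb N}$ with the coordinatewise order. A mechanism is *monotone* if $\int f\,p_v(\cdot\,\|\,x_{-v})\,\mathrm d\mu_v$ is nondecreasing in $x_{-v}$ for every bounded, measurable, nondecreasing $f$.

**4.3. Theorem.** *Consider a square integrable CRE with monotone mechanisms. Assume that each $\mathcal X_v\subseteq\mathbb R^{\mathbb N}$ is totally ordered or has a least element of positive $\mu_v$-measure. Then the CRE has a clock if and only if it is loop-normalised.*

The assumption on the spaces covers real variables. It also covers finite point configurations ordered by inclusion, with a finite-intensity Poisson reference law. A configuration is coded by its counts in a countable generating algebra of sets, and the empty configuration is the least element.

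*Proof.* Necessity is Proposition 4.2. For sufficiency we verify condition (d).

Formula (4.1) also holds for cyclic sequences of nodes which are not walks. In that case some factor does not depend on $y_{i-1}$, and the variables can be integrated out one by one. Averaging over all sequences and over the $\xi_i$, we get

$$\operatorname{tr}\bar K^n=1\qquad(n\ge2).$$

The operator $\bar K$ is Hilbert–Schmidt and $\bar K1=1$. Let $(\lambda_i)$ list its nonzero eigenvalues with one copy of 1 removed. Then $\sum|\lambda_i|^2<\infty$ and $\sum\lambda_i^n=0$ for all $n\ge2$. The meromorphic function $\sum_i\lambda_i^2/(1-\lambda_iz)$ therefore vanishes identically. It would have a pole at each $1/\lambda_i$, so the list is empty.

It follows that $L^2(\nu)$ is the direct sum of the constants and a closed invariant subspace on which $\bar K$ has spectral radius zero. Thus for each $u\in L^2(\nu)$ there is a constant $c$ with

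$$\|\bar K^nu-c\|_2=O(\varepsilon^n)\quad\text{for every }\varepsilon>0.\tag{4.4}$$

Fix an increasing homeomorphism $\ell:\mathbb R\to(0,1)$ and put

$$u(x)=\sum_{i\ge1}2^{-i}\ell(x_i),\qquad d(x,x')=\sum_{i\ge1}2^{-i}|\ell(x_i)-\ell(x_i')| .$$

The metric $d$ is admissible, and $d(x,x')=u(x')-u(x)$ whenever $x\le x'$.

By Strassen's theorem [14], two stochastically ordered laws on a Polish space with a closed order have a coupling supported on ordered pairs. For kernels, this coupling can be chosen measurably in the parameter [7]. Hence there is a coupled relay which preserves the order of any comparable pair.

Given the initial type $v$, let $Y_0'$ be an independent sample from $\mu_v$ if $\mathcal X_v$ is totally ordered, and the least element otherwise. In both cases $Y_0'$ is comparable with $Y_0$ and has a bounded $\nu$-density. The difference $u(Y_n)-u(Y_n')$ keeps the sign determined by the initial pair, so

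$$\mathbb E\,d(Y_n,Y_n')=\mathbb E\big|\bar K^nu(Y_0)-\bar K^nu(Y_0')\big|\le C\,\|\bar K^nu-c\|_2 .$$

By (4.4), condition (d) holds, and Theorem 3.2 provides a clock. ∎
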